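# An elementary derivation of the posterior of the Pitman–Yor multinomial process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pitman–Yor multinomial process is a finite-dimensional prior whose practical value rests on an explicit posterior. Lijoi, Prünster and Rigon showed that, given a vector of latent counts, the posterior weights combine a Dirichlet vector with an independent ratio-stable vector. Their proof uses tilted stable random measures, and the natural alternative relies on the posterior of the infinite-dimensional Pitman–Yor process. Here we prove the theorem directly from the stick-breaking definition. Interchanging two adjacent sticks gives a telescoping sum that settles the case of one observation, and each further observation requires only a Dirichlet update. The argument covers all admissible parameters at once. It also yields the partition probabilities, the law of the number of clusters and the urn scheme.

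## 1 Introduction

Much of the appeal of discrete priors in Bayesian statistics comes from posterior laws that can be written down and sampled. The Dirichlet process is conjugate (Ferguson, 1973), and the Pitman–Yor process (Perman et al., 1992; Pitman and Yor, 1997) is nearly so. To define the latter, fix $\sigma\in[0,1)$ and $\alpha>-\sigma$, take independent variables $\nu_i\sim\mathrm{Beta}(1-\sigma,\alpha+i\sigma)$ for $i\ge1$, and set

$$
T_0=1,\qquad T_i=\prod_{r=1}^i(1-\nu_r),\qquad \xi_i=\nu_iT_{i-1}=T_{i-1}-T_i. \tag{1}
$$

Then $\mathrm{PY}(\sigma,\alpha;P)$ is the law of $\sum_{i\geq1}\xi_i\delta_{\tilde\phi_i}$, where the $\tilde\phi_i$ are independent draws from $P$, independent of the weights. Lijoi et al. (2019) introduced the Pitman–Yor multinomial process by taking a baseline measure that is uniform on $H$ random points. Their central result, Theorem 4 of that paper, describes its posterior in terms of Dirichlet and ratio-stable vectors. It is restated below as Theorem 2, and our purpose is to give it a short and self-contained proof.

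The original proof represents the prior through a polynomially tilted stable random measure and computes a posterior Laplace functional. An auxiliary variable produces gamma and tempered-stable jumps, and is then removed by a change of variables involving stable densities. A quicker route starts from Corollary 20 of Pitman (1996b), which gives the Pitman–Yor posterior for a diffuse baseline. One assigns one of $H$ labels to each atom and sums over the unobserved partitions compatible with the labels. The resulting latent counts and generalized Stirling numbers are familiar from Teh (2006), Buntine and Hutter (2010) and Camerlenghi et al. (2019). This route, however, leaves the main work to Pitman's result, whose usual proofs draw on the Poisson structure of stable subordinators, or on exchangeable partitions and their limiting frequencies (Perman et al., 1992; Pitman, 1995). The analysis of Gibbs-type priors in James (2023) also takes that result as an input. Lawless and Arbel (2018), extending Miller (2018), do work directly from (1), by evaluating nested series and a sum over permutations. They obtain the partition law for a diffuse baseline, but do not treat the posterior.

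We need neither the posterior nor the partition law of the infinite-dimensional process. Observing label $h$ multiplies the law of the weight vector by its $h$th coordinate, and we compute the effect of this multiplication directly. For the first observation this is a telescoping sum. For each later one it is a two-term identity, whose coefficients are those of the recursion for the generalized factorial coefficients. The only distributional facts taken for granted are the elementary properties of Dirichlet vectors recalled in the Supplementary Material, which contains all the proofs.

Two ingredients have clear precedents. Treating one observation from the stick-breaking series and continuing by Dirichlet algebra is the plan that Sethuraman (1994) followed for $\sigma=0$. Moreover, our one-observation identity is a known consequence of the invariance of $(\xi_i)$ under size-biased permutation (Perman et al., 1992; Pitman, 1996a). The symmetry we use is of the kind by which Pitman (1996a) characterized that invariance; see also Gil-Leyva et al. (2026). The contribution here is the telescoping derivation of the identity, which we have not found elsewhere, and the direct passage from it to the finite-dimensional posterior.

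## 2 The Pitman–Yor multinomial process and its weights

Let $e_1,\dots,e_H$ be the standard basis of $\mathbb R^H$, and write $|a|$ for the sum of the coordinates of a vector $a$. Given a probability vector $q=(q_1,\dots,q_H)$, let $Z_1,Z_2,\dots$ be independent labels with $\mathrm{pr}(Z_i=h)=q_h$, independent of the variables in (1). The *ratio-stable* distribution $\mathrm{RS}(\sigma,\alpha;q)$ is the law of

$$
\pi=(\pi_1,\dots,\pi_H)=\sum_{i\ge1}\xi_ie_{Z_i}. \tag{2}
$$

In other words, it is the law of the masses that a Pitman–Yor process gives to the cells of a partition with baseline probabilities $q$ (Carlton, 2002). Since $E(\nu_r)=(1-\sigma)/\{1+\alpha+(r-1)\sigma\}$ has a divergent sum, we have $E(T_i)=\prod_{r\le i}\{1-E(\nu_r)\}\to0$, and so $|\pi|=1$ almost surely. We list all coordinates of vectors on the simplex, including the last.

**Definition 1** (Lijoi et al., 2019). Let $\tilde\theta_1,\dots,\tilde\theta_H$ be independent draws from a probability measure $P$ on $\Theta$. We write $\tilde p_H\sim\mathrm{PYM}(\sigma,\alpha,H;P)$ when, given these points, $\tilde p_H$ has law $\mathrm{PY}(\sigma,\alpha;H^{-1}\sum_{h}\delta_{\tilde\theta_h})$.

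Taking uniform labels, independent of the points $\tilde\theta_h$, and setting $\tilde\phi_i=\tilde\theta_{Z_i}$, we may realize the process as

$$
\tilde p_H=\sum_{h=1}^H\pi_h\delta_{\tilde\theta_h},\qquad \pi\sim\mathrm{RS}(\sigma,\alpha;1/H,\dots,1/H). \tag{3}
$$

Here $\pi$ has exchangeable coordinates and is independent of the atoms. A sample $\theta^{(n)}=(\theta_1,\dots,\theta_n)$ from $\tilde p_H$ is obtained as $\theta_i=\tilde\theta_{S_i}$, where, given the weights and atoms, $S_1,\dots,S_n$ are independent draws from $\pi$. The likelihood of $S=(S_1,\dots,S_n)$ is a monomial in $\pi$. The first proposition deals with monomials of degree one.

**Proposition 1.** *Let $\pi\sim\mathrm{RS}(\sigma,\alpha;q)$, with $\sigma\in[0,1)$ and $\alpha>-\sigma$. For every bounded measurable $f$ and every $h$,*

$$
E\{\pi_hf(\pi)\}=q_h\,E\big[f\{\nu e_h+(1-\nu)\pi'\}\big],
$$

*where $\nu\sim\mathrm{Beta}(1-\sigma,\alpha+\sigma)$ and $\pi'\sim\mathrm{RS}(\sigma,\alpha+\sigma;q)$ are independent.*

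Thus observing label $h$ has the same effect on $\pi$ as learning that the first stick carries that label.

## 3 Distributional properties

The law on the right-hand side of Proposition 1 belongs to a family in which further updates are easy. For $a\in[0,\infty)^H$ and $b>0$, let $Q_{a,b}$ be the law of

$$
(W_1,\dots,W_H)+W_0R,\qquad (W_1,\dots,W_H,W_0)\sim\mathrm{Dir}(a,b),\quad R\sim\mathrm{RS}(\sigma,b;q), \tag{4}
$$

where the Dirichlet vector and $R$ are independent. A Dirichlet coordinate with parameter zero is identically zero.

**Proposition 2.** *For every $h$, the following identity of measures on the simplex holds:*

$$
(|a|+b)\,x_h\,Q_{a,b}(\mathrm dx)=a_h\,Q_{a+e_h,\,b}(\mathrm dx)+b\,q_h\,Q_{a+(1-\sigma)e_h,\,b+\sigma}(\mathrm dx).
$$

When this identity is iterated, it suffices to record the number $l_h$ of times that the second term is selected for label $h$, counting the first observation as such a selection. To write the coefficients, set

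$$
V_{n,t}=\frac{\prod_{r=1}^{t-1}(\alpha+r\sigma)}{(\alpha+1)_{n-1}},
$$

where $(y)_n$ is the rising factorial. Define also $c(0,t)=I(t=0)$ for all integers $t$, and

$$
c(n+1,t)=(n-t\sigma)\,c(n,t)+c(n,t-1). \tag{5}
$$

For $n\ge1$, the number $c(n,t)$ is positive if $1\le t\le n$ and zero otherwise.

**Theorem 1.** *Let $\mu=\mathrm{RS}(\sigma,\alpha;q)$, with $\sigma\in[0,1)$ and $\alpha>-\sigma$, and let $m=(m_1,\dots,m_H)$ be a vector of nonnegative integers with $|m|=n\ge1$. Then*

$$
\Big(\prod_{h=1}^Hx_h^{m_h}\Big)\mu(\mathrm dx)=\sum_l V_{n,|l|}\Big\{\prod_{h=1}^Hq_h^{l_h}c(m_h,l_h)\Big\}\,Q_{m-\sigma l,\;\alpha+\sigma|l|}(\mathrm dx), \tag{6}
$$

*where $l$ ranges over the integer vectors with $\min(1,m_h)\le l_h\le m_h$, and $0^0=1$.*

For the multinomial process we take $q$ uniform and $m=(n_1,\dots,n_k,0,\dots,0)$, with all $n_j\geq1$. Dropping the zero coordinates of $l$, the coefficients in (6) become

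$$
w(l)=V_{n,|l|}\prod_{j=1}^k\frac{c(n_j,l_j)}{H^{l_j}},\qquad 1\le l_j\le n_j. \tag{7}
$$

**Remark 1.** For $\sigma>0$ these are the coefficients found by Lijoi et al. (2019), who express them through the generalized factorial coefficients (Charalambides, 2002)

$$
\mathscr C(n,t;\sigma)=\sum_{j=0}^t\frac{(-1)^j(-j\sigma)_n}{j!\,(t-j)!}.
$$

Indeed, $\mathscr C(0,t;\sigma)=I(t=0)$. Substituting $(-j\sigma)_{n+1}=(-j\sigma)_n\{(n-t\sigma)+(t-j)\sigma\}$ shows that $\sigma^{-t}\mathscr C(n,t;\sigma)$ satisfies (5), and hence equals $c(n,t)$. Therefore

$$
w(l)=\frac{\Gamma(\alpha/\sigma+|l|)}{\sigma\,\Gamma(\alpha/\sigma+1)\,(\alpha+1)_{n-1}}\prod_{j=1}^k\frac{\mathscr C(n_j,l_j;\sigma)}{H^{l_j}}. \tag{8}
$$

The total masses of the two sides of (6) already determine the clustering of the sample.

**Corollary 1.** *Let $\theta^{(n)}$ be a sample from $\tilde p_H\sim\mathrm{PYM}(\sigma,\alpha,H;P)$, with $P$ diffuse, and let $k\le\min(n,H)$. The ties in the sample induce a given partition with block sizes $n_1,\dots,n_k$ with probability*

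$$
\Pi_H(n_1,\dots,n_k)=\frac{H!}{(H-k)!}\sum_lw(l).
$$

*The number $K_{n,H}$ of distinct values satisfies*

$$
\mathrm{pr}(K_{n,H}=k)=\frac{H!}{(H-k)!}\sum_{t=k}^n\frac{V_{n,t}\,c(n,t)}{H^t}\,\mathscr S(t,k),
$$

*where $\mathscr S(t,k)$ denotes a Stirling number of the second kind.*

These are Theorems 1 and 3 of Lijoi et al. (2019). The second formula agrees with the last display of their proof; the statement in the working paper omits a factor $1/\sigma$.

## 4 Posterior distribution and latent variables

Normalizing (6) gives the posterior of the weights, and the index of the mixture supplies the latent counts. Restoring the atoms leads to the main result.

**Theorem 2** (Lijoi et al., 2019, Theorem 4). *Let $\theta^{(n)}$ be a sample from $\tilde p_H\sim\mathrm{PYM}(\sigma,\alpha,H;P)$, where $\sigma\in[0,1)$, $\alpha>-\sigma$ and $P$ is diffuse. Denote its distinct values, in order of appearance, by $\theta_1^*,\dots,\theta_k^*$, and their frequencies by $n_1,\dots,n_k$. One can define a latent vector $\ell=(\ell_1,\dots,\ell_k)$, jointly with $(\tilde p_H,\theta^{(n)})$, such that*

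$$
\mathrm{pr}(\ell=l\mid\theta^{(n)})\propto w(l),\qquad 1\le l_j\le n_j, \tag{9}
$$

*and*

$$
\tilde p_H\mid\theta^{(n)},\ell\ \overset{d}{=}\ \sum_{j=1}^k(W_j+W_{k+1}R_j)\,\delta_{\theta_j^*}+W_{k+1}\sum_{j=k+1}^HR_j\,\delta_{\bar\theta_j}. \tag{10}
$$

*Given $(\theta^{(n)},\ell)$, the vectors $W$ and $R$ and the points $\bar\theta_{k+1},\dots,\bar\theta_H$ are mutually independent, each $\bar\theta_j$ has law $P$, and*

$$
\begin{aligned}
(W_1,\dots,W_{k+1})&\sim\mathrm{Dir}(n_1-\ell_1\sigma,\dots,n_k-\ell_k\sigma,\ \alpha+|\ell|\sigma),\\
(R_1,\dots,R_H)&\sim\mathrm{RS}(\sigma,\alpha+|\ell|\sigma;1/H,\dots,1/H).
\end{aligned}
$$

By (8), the law (9) is exactly the latent distribution in equation (5) of Lijoi et al. (2019). Neither $\alpha\le0$ nor $\sigma=0$ requires a separate argument or a passage to the limit. The conditional independence of $W$ and $R$, which occupies the last part of the original proof, is built into (4) and preserved at each update.

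Taking the mean of (10) gives the urn scheme, which is their Theorem 2.

**Corollary 2.** *In the setting of Theorem 2, put $\bar\ell=E(\ell\mid\theta^{(n)})$. Then, for every measurable $A$,*

$$
\mathrm{pr}(\theta_{n+1}\in A\mid\theta^{(n)})=\sum_{j=1}^k\frac{n_j-\bar\ell_j\sigma}{\alpha+n}\,\delta_{\theta_j^*}(A)+\frac{\alpha+|\bar\ell|\sigma}{\alpha+n}\Big\{\frac1H\sum_{j=1}^k\delta_{\theta_j^*}(A)+\frac{H-k}{H}P(A)\Big\}.
$$

**Remark 2.** Theorem 1 does not require $q$ to be uniform. After normalization, it gives the posterior of any ratio-stable prior under multinomial sampling.

## A Supplementary material

### Background on the Dirichlet distribution

We use two standard properties of a vector $D\sim\mathrm{Dir}(d)$.

*Weighting.* Multiplying the law of $D$ by $|d|D_j$ gives $d_j$ times the law $\mathrm{Dir}(d+e_j)$. This is read off the density, and both measures vanish when $d_j=0$.

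*Merging and splitting.* Adding two coordinates of $D$ gives a Dirichlet vector in which the two parameters are added. Conversely, let $\nu\sim\mathrm{Beta}(d',d'')$ be independent of $D$, with $d'+d''=d_j$. Replacing $D_j$ by the pair $\nu D_j,(1-\nu)D_j$ gives a Dirichlet vector in which $d_j$ is replaced by $d',d''$. Both statements follow by writing $D$ as a normalized vector of independent gamma variables.

### Proof of Proposition 1

Take $\pi$ as in (2). We first show that, for every $i\ge1$,

$$
E\{T_i\,I(Z_i=h)f(\pi)\}=E\{T_i\,I(Z_{i+1}=h)f(\pi)\}. \tag{11}
$$

Reweight the underlying probability by $T_i/E(T_i)$. Since $T_i=\prod_{r\le i}(1-\nu_r)$, all the variables $\nu_r$ and $Z_r$ remain independent, and the labels keep their common law. The density of $(\nu_i,\nu_{i+1})$ becomes proportional to

$$
u^{-\sigma}(1-u)^{\alpha+i\sigma}\,v^{-\sigma}(1-v)^{\alpha+(i+1)\sigma-1}.
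$$

Put $X=\nu_i$ and $Y=(1-\nu_i)\nu_{i+1}$. Under the substitution $u=x$, $v=y/(1-x)$, whose Jacobian is $1/(1-x)$, the powers of $1-x$ cancel. Thus $(X,Y)$ has density proportional to

$$
x^{-\sigma}y^{-\sigma}(1-x-y)^{\alpha+(i+1)\sigma-1},\qquad x,y>0,\quad x+y<1,
$$

which is symmetric. Moreover,

$$
\pi=\sum_{r<i}\xi_re_{Z_r}+T_{i-1}\{Xe_{Z_i}+Ye_{Z_{i+1}}+(1-X-Y)\pi''\},
$$

where $\pi''=\sum_{r\ge i+2}(\xi_r/T_{i+1})e_{Z_r}$ depends only on $(\nu_r,Z_r)_{r\ge i+2}$. Interchanging $(X,Z_i)$ and $(Y,Z_{i+1})$ therefore preserves both the reweighted law and the value of $\pi$. This proves (11).

Now set $A_i=E\{T_{i-1}I(Z_i=h)f(\pi)\}$. Since $\xi_i=T_{i-1}-T_i$, equation (11) gives

$$
E\{\xi_iI(Z_i=h)f(\pi)\}=A_i-A_{i+1}.
$$

We have $A_i\to0$, because $f$ is bounded and $E(T_i)\to0$. Summing over $i$, by dominated convergence,

$$
E\{\pi_hf(\pi)\}=A_1=E\{I(Z_1=h)f(\pi)\}.
$$

Finally, $\pi=\nu_1e_{Z_1}+(1-\nu_1)\pi'$, where $\pi'$ is built from $(\nu_r,Z_r)_{r\ge2}$. By (1), it has law $\mathrm{RS}(\sigma,\alpha+\sigma;q)$ and is independent of $(\nu_1,Z_1)$. The result follows. $\square$

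### Proof of Proposition 2

The $h$th coordinate of (4) is $W_h+W_0R_h$, and we weight by each summand in turn. Weighting by $(|a|+b)W_h$ gives $a_hQ_{a+e_h,b}$.

For the weight $(|a|+b)W_0R_h$, apply the weighting property to $W_0$ and Proposition 1 to the independent vector $R$. We obtain $bq_h$ times the law of

$$
(W_1',\dots,W_H')+W_0'\nu\,e_h+W_0'(1-\nu)R',
$$

where $W'\sim\mathrm{Dir}(a,b+1)$, $\nu\sim\mathrm{Beta}(1-\sigma,b+\sigma)$ and $R'\sim\mathrm{RS}(\sigma,b+\sigma;q)$ are independent. Since $(1-\sigma)+(b+\sigma)=b+1$, splitting gives

$$
\big(W_1',\dots,W_H',\,W_0'\nu,\,W_0'(1-\nu)\big)\sim\mathrm{Dir}(a,1-\sigma,b+\sigma).
$$

Merging $W_0'\nu$ with $W_h'$ identifies the law in question as $Q_{a+(1-\sigma)e_h,\,b+\sigma}$. $\square$

### Proof of Theorem 1

We use induction on $n$, writing $Q[m,l]=Q_{m-\sigma l,\,\alpha+\sigma|l|}$. Its parameters are admissible, since $l_h\le m_h$ and $|l|\ge1$, and they sum to $\alpha+n$. For $m=e_h$, the claim is $x_h\mu(\mathrm dx)=q_hQ[e_h,e_h](\mathrm dx)$, which is Proposition 1.

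Suppose that (6) holds for $m$, and multiply it by $x_h$. By Proposition 2 and the definition of $V_{n,t}$,

$$
x_hV_{n,|l|}\,Q[m,l]=V_{n+1,|l|}\,(m_h-\sigma l_h)\,Q[m+e_h,l]+V_{n+1,|l|+1}\,q_h\,Q[m+e_h,l+e_h].
$$

The first term vanishes if $m_h=0$, so only indices in the range prescribed for $m+e_h$ occur. Collecting the contributions of $l$ and $l-e_h$, the coefficient of $Q[m+e_h,l]$ is

$$
V_{n+1,|l|}\Big\{\prod_{j\ne h}q_j^{l_j}c(m_j,l_j)\Big\}\,q_h^{l_h}\big\{(m_h-\sigma l_h)\,c(m_h,l_h)+c(m_h,l_h-1)\big\}.
$$

This also holds at the ends of the range, where a missing contribution corresponds to a zero value of $c$. By (5), the last factor is $c(m_h+1,l_h)$, which proves (6) for $m+e_h$. $\square$

### Proof of Theorem 2

Use the realization (3), in which $(\pi,S)$ is independent of the atoms. Fix a value $s$ of $S$ with $k$ distinct labels. Choose a permutation $\tau$ of $\{1,\dots,H\}$ whose first $k$ values list these labels in order of appearance, and let $n_1,\dots,n_k$ be their frequencies. The vector $\pi^\tau=(\pi_{\tau(1)},\dots,\pi_{\tau(H)})$ has the same law $\mu$ as $\pi$, so

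$$
\mathrm{pr}(S=s,\ \pi^\tau\in\mathrm dx)=x_1^{n_1}\cdots x_k^{n_k}\,\mu(\mathrm dx). \tag{12}
$$

By Theorem 1, the law of $\pi^\tau$ given $S=s$ is the mixture, with probabilities proportional to $w(l)$, of the laws of the weight vectors in (10). The coordinate $W_0$ of (4) is there called $W_{k+1}$.

Given $S=s$, the atoms $\tilde\theta_{\tau(1)},\dots,\tilde\theta_{\tau(H)}$ are still independent draws from $P$, independent of $\pi^\tau$. Observing $\theta^{(n)}$ fixes the first $k$ of them and leaves the joint law of $\pi^\tau$ and the other atoms unchanged. As $P$ is diffuse, these first $k$ atoms are almost surely distinct, so they are $\theta_1^*,\dots,\theta_k^*$, with frequencies $n_1,\dots,n_k$.

Consequently, the law of $\tilde p_H=\sum_j\pi_{\tau(j)}\delta_{\tilde\theta_{\tau(j)}}$ given $(S,\theta^{(n)})$ is the mixture of (10) over (9). This mixture depends on $\theta^{(n)}$ alone, so it is also the law of $\tilde p_H$ given $\theta^{(n)}$. Drawing $\theta^{(n)}$ from its marginal law, then $\ell$ from (9), and then $\tilde p_H$ from (10) thus reproduces the joint law of $(\tilde p_H,\theta^{(n)})$, and defines the required latent vector. $\square$

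### Proofs of Corollaries 1 and 2

Integrating (12) and using Theorem 1 gives $\mathrm{pr}(S=s)=\sum_lw(l)$. A given partition into $k$ blocks arises from $H!/(H-k)!$ label sequences, which proves the formula for $\Pi_H$.

By (2), the sum of any $r$ coordinates of $\pi$ is the first coordinate of a ratio-stable vector with $q=(r/H,1-r/H)$. Theorem 1 with $m=(n,0)$ then shows that all of $S_1,\dots,S_n$ lie in a given set of $r$ labels with probability $\sum_{t=1}^nV_{n,t}c(n,t)(r/H)^t$. By inclusion–exclusion,

$$
\mathrm{pr}(K_{n,H}=k)=\binom Hk\sum_{t=1}^n\frac{V_{n,t}\,c(n,t)}{H^t}\sum_{r=0}^k(-1)^{k-r}\binom kr r^t.
$$

The inner sum equals $k!\,\mathscr S(t,k)$, which vanishes for $t<k$. This completes the proof of Corollary 1.

For Corollary 2, the predictive probability is $E\{\tilde p_H(A)\mid\theta^{(n)}\}$. Given $(\theta^{(n)},\ell)$, the variable $W_j$ in (10) has mean $(n_j-\ell_j\sigma)/(\alpha+n)$ for $j\le k$, and $W_{k+1}$ has mean $(\alpha+|\ell|\sigma)/(\alpha+n)$. Each $R_j$ has mean $1/H$, and each $\delta_{\bar\theta_j}(A)$ has mean $P(A)$. The formula follows from conditional independence, after averaging over $\ell$. $\square$
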